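# A SHORT CONVERGENCE PROOF FOR THE GREEDY AND RANDOMIZED FEASIBLE DESCENT DIRECTIONS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns two methods of Beck and Hallak, one greedy and one randomized, that minimize a smooth-minus-convex function, bounded below over a polyhedron, by line searches on a majorizer. Their convergence theorems state that an accumulation point is stationary (almost surely, in the randomized case) if the activity tolerance is less than half the smallest positive constraint slack at that point. We derive both theorems from one telescoping sum and one passage to the limit, without martingale theory or identification of the active constraints, and we remove the factor one half. The majorizer is assumed to be upper semicontinuous when its two arguments are translated together. The original proofs also use this property, although the original definition asks only for continuity in the second argument. An example shows that under that definition, read literally, both theorems are false.

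**Key words.** stationary points, feasible descent directions, consistent majorizers, randomized methods

**AMS subject classifications.** 90C26, 90C30, 90C46

## 1. Introduction.

### 1.1. Background and problem formulation.

We study the model

$$(P)\qquad \min\{h(\mathbf x)\equiv f(\mathbf x)-g(\mathbf x):\mathbf x\in B\},$$

whose data satisfy the following conditions throughout.

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ is of class $C^1$, and $g:\mathbb R^n\to\mathbb R$ is convex.
- $B=\{\mathbf x\in\mathbb R^n:\mathbf a_i^T\mathbf x\le b_i,\ i\in[m]\}$, where each $\mathbf a_i$ has unit norm.
- $h\ge h_*$ on $B$ for some $h_*\in\mathbb R$.

A feasible point is *stationary* if $h$ has a nonnegative derivative along every feasible direction at that point. Beck and Hallak [1] introduced the greedy (GFD) and randomized (RFD) feasible descent directions methods for finding such points. Both search along generators of the cone defined by the $\varepsilon$-active constraints. The main results of [1], Theorems 4.1 and 4.2, assert that an accumulation point $\mathbf x^*$ is stationary, almost surely for the RFD method, provided that $\varepsilon<\varepsilon_{\mathbf x^*}/2$. Here $\varepsilon_{\mathbf x^*}$ is the smallest positive constraint slack at $\mathbf x^*$.

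The analysis in [1] treats the two methods separately. It identifies the active set near $\mathbf x^*$ and obtains a uniform feasible stepsize by compactness. For the RFD method it also invokes Doob's convergence theorem and Lévy's upward theorem.

Later work in this direction analyzes other algorithms. A regularized feasible directions method is studied in [2]. Greenstein and Hallak [3] prove almost sure stationarity of all accumulation points for schemes that sample directions with full support on a sphere, using a Borel–Cantelli argument over a countable dense set. In [4] they combine this sampling with feasible directions methods over general convex sets. The GFD and RFD methods use only finitely many directions and are not instances of these schemes.

Our proof follows a single quantity, the largest decrease $\Delta(\mathbf x)$ of the majorizer that one line search from $\mathbf x$ can deliver. Either method collects this decrease with probability bounded away from zero, so $\Delta(\mathbf x^k)\to0$ almost surely. A deterministic limit argument then gives stationarity whenever $\varepsilon<\varepsilon_{\mathbf x^*}$.

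One hypothesis of [1] has to be corrected. The proofs there pass to the limit in both arguments of the majorizer, whereas the definition provides continuity in only one. We assume the one-sided form of that limit (Assumption 2), which holds for every jointly continuous majorizer, including both majorizers proposed in [1]. Example 4.2 shows that a correction is unavoidable.

The ingredients of the proof have precedents. Summing expected decreases is standard for randomized coordinate and block methods [8, 7, 12], and randomization was used to reach directional stationarity in [9]. The function $\Delta$ is similar in spirit to the proximal directional minimization measure of [2, 4] and to the maximum improvement rule in [10]. The feasibility of short steps in the cone of $\varepsilon$-active constraints is known from generating set search [6, 5]. The reduction of stationarity to finitely many directions is [1, Theorem 3.1], and fixing a probability-one event before choosing the accumulation point is also the order of argument in [3]. The contribution here is to combine these ideas into one short proof for both methods. No result of these papers is invoked.

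**Paper layout.** Section 2 sets up the methods. Section 3 contains the convergence proof. Section 4 gives two examples on the necessity of its hypotheses.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf e_i$ for the $i$th unit vector. The one-sided derivative of $h$ at $\mathbf x$ along $\mathbf d$ is $h'(\mathbf x;\mathbf d)$. A real-valued convex function on $\mathbb R^n$ is continuous and has finite directional derivatives [11, Corollary 10.1.1, Theorems 23.1 and 23.4]. The same is therefore true of $h$.

## 2. Feasible descent directions methods.

### 2.1. Active constraints and positive spanning sets.

For $\mathbf x\in B$, $\varepsilon>0$, and $S\subseteq[m]$, let

$$I(\mathbf x)=\{i:\mathbf a_i^T\mathbf x=b_i\},\qquad I^\varepsilon(\mathbf x)=\{i:b_i-\mathbf a_i^T\mathbf x\le\varepsilon\},$$

$$D_S=\{\mathbf d\in\mathbb R^n:\mathbf a_i^T\mathbf d\le0,\ i\in S\}.$$

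Thus $\mathbf x$ is stationary exactly when $h'(\mathbf x;\mathbf d)\ge0$ for all $\mathbf d\in D_{I(\mathbf x)}$. Put

$$\varepsilon_{\mathbf x}=\min\{b_i-\mathbf a_i^T\mathbf x:i\notin I(\mathbf x)\},\qquad \min\emptyset=\infty.$$

By these definitions,

$$\varepsilon<\varepsilon_{\mathbf x}\quad\Longrightarrow\quad I^\varepsilon(\mathbf x)=I(\mathbf x).\tag{2.1}$$

For each $S\subseteq[m]$, fix a *positive spanning set* $\mathcal C(S)$ of $D_S$. This is a nonempty finite set whose nonnegative linear combinations form $D_S$.

### 2.2. Consistent majorizers.

The line searches are applied to a function $u:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties:

(a) $u(\mathbf y,\mathbf x)\ge u(\mathbf y,\mathbf y)$ for all $\mathbf x,\mathbf y$.

(b) $u(\mathbf y,\mathbf y)=h(\mathbf y)$ for all $\mathbf y\in B$.

(c) For every $\mathbf x$, the function $u(\cdot,\mathbf x)$ is directionally differentiable, and its directional derivatives at $\mathbf x$ equal those of $h$.

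In [1, Definition 4.1], $u$ is called a *consistent majorizer* if it also satisfies the following:

(d) $u(\mathbf y,\cdot)$ is continuous for every $\mathbf y\in B$.

The proofs in [1], however, use the limit $u(\mathbf x^{k_j}+q\mathbf v,\mathbf x^{k_j})\to u(\mathbf x^*+q\mathbf v,\mathbf x^*)$, which does not follow from (d). We do not use (d), and we require only the upper half of this limit.

**Assumption 2.** The function $u$ satisfies (a)–(c). Moreover, for every $\mathbf d\in\mathbb R^n$, the map $\mathbf x\mapsto u(\mathbf x+\mathbf d,\mathbf x)$ is upper semicontinuous on $\{\mathbf x\in B:\mathbf x+\mathbf d\in B\}$.

The semicontinuity holds whenever $u$ is jointly continuous, as is assumed in [10]. In particular, it holds for the two choices proposed in [1]:

$$u(\mathbf y,\mathbf x)=h(\mathbf y),\qquad u(\mathbf y,\mathbf x)=f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac{L_f}{2}\|\mathbf y-\mathbf x\|^2-g(\mathbf y).$$

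In the second, $L_f$ is a Lipschitz constant of $\nabla f$.

### 2.3. The greedy and randomized methods.

Fix a tolerance $\varepsilon>0$ and a stepsize bound $r>0$. The search directions and search segments at $\mathbf x\in B$ are

$$V(\mathbf x)=\mathcal C(I^\varepsilon(\mathbf x)),\qquad L(\mathbf x,\mathbf v)=\{\mathbf x+q\mathbf v:q\in[0,r]\}\cap B.$$

By (c), $u(\cdot,\mathbf x)$ is continuous along lines, so it attains its minimum on each segment.

**Definition 2.1** (available decrease). *For $\mathbf x\in B$, let*

$$\Delta(\mathbf x)=h(\mathbf x)-\min_{\mathbf v\in V(\mathbf x)}\ \min_{\mathbf y\in L(\mathbf x,\mathbf v)}u(\mathbf y,\mathbf x).$$

*A direction attaining the outer minimum is called* greedy *at $\mathbf x$.*

Taking $\mathbf y=\mathbf x$ shows that $\Delta(\mathbf x)\ge0$. Algorithms 2 and 3 of [1] can now be written together.

---

**Algorithm 1** The GFD and RFD Methods.

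**Input.** $\mathbf x^0\in B$, $\varepsilon>0$, $r>0$, and $u$.

**General step.**

*Step 1.* Choose $\mathbf v^k\in V(\mathbf x^k)$. The GFD method takes a greedy direction. The RFD method draws $\mathbf v^k$ from a fixed distribution on $V(\mathbf x^k)$ that gives every element positive probability.

*Step 2.* Take $\mathbf x^{k+1}\in\operatorname{argmin}\{u(\mathbf y,\mathbf x^k):\mathbf y\in L(\mathbf x^k,\mathbf v^k)\}$.

---

Ties are resolved by a fixed rule. Each $\mathbf x^k$ therefore takes finitely many values, and the expectation of any function of $\mathbf x^k$ is a finite sum.

The two methods share the following property for some $p>0$:

$$\mathbb P\big(\mathbf v^k\text{ is greedy at }\mathbf x^k\ \big|\ \mathbf x^0,\dots,\mathbf x^k\big)\ge p\qquad\text{for all }k\ge0.\tag{2.2}$$

For the GFD method, $p=1$. For the RFD method, $p$ is the smallest of the finitely many positive probabilities assigned to elements of the sets $\mathcal C(S)$.

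## 3. Convergence analysis.

The first lemma contains all of the probability in the proof.

**Lemma 3.1** (the available decrease vanishes). *Suppose that Assumption 1 and properties* (a)–(c) *hold, and let $\{\mathbf x^k\}_{k\ge0}$ be generated by either method. Then $\{h(\mathbf x^k)\}_{k\ge0}$ is nonincreasing, and $\Delta(\mathbf x^k)\to0$ almost surely.*

*Proof.* By (a), (b), and Step 2,

$$h(\mathbf x^{k+1})\le u(\mathbf x^{k+1},\mathbf x^k)\le u(\mathbf x^k,\mathbf x^k)=h(\mathbf x^k).$$

If $\mathbf v^k$ is greedy, then $u(\mathbf x^{k+1},\mathbf x^k)=h(\mathbf x^k)-\Delta(\mathbf x^k)$. So the decrease $h(\mathbf x^k)-h(\mathbf x^{k+1})$ is always nonnegative, and by (2.2) it is at least $\Delta(\mathbf x^k)$ with conditional probability at least $p$. Taking expectations and summing gives

$$p\sum_{k\ge0}\mathbb E\,\Delta(\mathbf x^k)\le\sum_{k\ge0}\big(\mathbb E\,h(\mathbf x^k)-\mathbb E\,h(\mathbf x^{k+1})\big)\le h(\mathbf x^0)-h_*.$$

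By monotone convergence, the nonnegative series $\sum_k\Delta(\mathbf x^k)$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero. ∎

The second lemma is deterministic and applies to an arbitrary feasible sequence.

**Lemma 3.2** (passage to the limit). *Suppose that Assumptions 1 and 2 hold. If $\mathbf z^k\in B$, $\mathbf z^k\to\mathbf x^*$, and $\Delta(\mathbf z^k)\to0$, then*

$$h'(\mathbf x^*;\mathbf d)\ge0\qquad\text{for all }\mathbf d\in D_{I^\varepsilon(\mathbf x^*)}.\tag{3.1}$$

*Proof.* Since $[m]$ has finitely many subsets, we may pass to a subsequence on which $I^\varepsilon(\mathbf z^k)$ is a fixed set $S$. The inequalities $b_i-\mathbf a_i^T\mathbf z^k\le\varepsilon$, $i\in S$, persist in the limit. Hence $S\subseteq I^\varepsilon(\mathbf x^*)$, and it suffices to prove the inequality in (3.1) for $\mathbf d\in D_S$.

Take $\mathbf v\in\mathcal C(S)$ and $t\in(0,r]$ with $t\|\mathbf v\|\le\varepsilon$. Then $\mathbf z^k+t\mathbf v\in B$, because

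$$t\,\mathbf a_i^T\mathbf v\le0\quad(i\in S),\qquad t\,\mathbf a_i^T\mathbf v\le\varepsilon<b_i-\mathbf a_i^T\mathbf z^k\quad(i\notin S).$$

Definition 2.1 thus gives

$$h(\mathbf z^k)-\Delta(\mathbf z^k)\le u(\mathbf z^k+t\mathbf v,\mathbf z^k).$$

Let $k\to\infty$. Since $B$ is closed and $h$ is continuous, Assumption 2 yields

$$u(\mathbf x^*,\mathbf x^*)=h(\mathbf x^*)\le u(\mathbf x^*+t\mathbf v,\mathbf x^*).$$

This holds for all small $t>0$, so $h'(\mathbf x^*;\mathbf v)\ge0$ by (c).

Finally, write a nonzero $\mathbf d\in D_S$ as $\sum_j\lambda_j\mathbf v_j$ with $\mathbf v_j\in\mathcal C(S)$ and $\lambda_j\ge0$, and put $\lambda=\sum_j\lambda_j>0$. Convexity gives $g(\mathbf x^*+t\mathbf d)\le\sum_j(\lambda_j/\lambda)\,g(\mathbf x^*+t\lambda\mathbf v_j)$, whence $g'(\mathbf x^*;\mathbf d)\le\sum_j\lambda_jg'(\mathbf x^*;\mathbf v_j)$. As $f'(\mathbf x^*;\cdot)$ is linear,

$$h'(\mathbf x^*;\mathbf d)\ge\sum_j\lambda_jh'(\mathbf x^*;\mathbf v_j)\ge0.\qquad∎$$

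Together, the lemmas give the convergence of both methods.

**Theorem 3.1** (convergence of the GFD and RFD methods). *Suppose that Assumptions 1 and 2 hold, and let $\{\mathbf x^k\}_{k\ge0}$ be generated by either method with $\mathbf x^0\in B$, $r>0$, and $\varepsilon>0$. Then $\{h(\mathbf x^k)\}_{k\ge0}$ is nonincreasing. Moreover, the following statements hold always for the GFD method and with probability one for the RFD method:*

(i) *Every accumulation point $\mathbf x^*$ satisfies* (3.1).

(ii) *Every accumulation point $\mathbf x^*$ with $\varepsilon<\varepsilon_{\mathbf x^*}$ is a stationary point of $(P)$. In particular, this holds if $\varepsilon<\varepsilon_{\mathbf x^*}/2$.*

*Proof.* Lemma 3.1 gives monotonicity and shows that $\Delta(\mathbf x^k)\to0$ on almost every run. This includes the only run of the GFD method. On any such run, Lemma 3.2 applies to every convergent subsequence, which proves (i). Part (ii) follows from (i) and (2.1). ∎

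*Remark* 3.1 (comparison with the original proofs). Three steps of the analysis in [1] are no longer needed.

- Lemma 4.2 of [1] proves that $I^\varepsilon(\mathbf x)=I(\mathbf x^*)$ near $\mathbf x^*$. One inclusion along a subsequence is enough, and it holds for every $\varepsilon$.
- Lemma 4.3 of [1] finds a feasible stepsize by compactness. The explicit condition $t\|\mathbf v\|\le\varepsilon$ takes its place.
- Lemma 4.4 of [1], and the conditional expectations along a subsequence in the proof of Theorem 4.2 there, are replaced by one sum of expectations. That subsequence depends on the entire random trajectory, which makes conditioning along it delicate. Here the null set is discarded before any subsequence is chosen.

## 4. On the hypotheses of the theorem.

### 4.1. The tolerance.

The condition $\varepsilon<\varepsilon_{\mathbf x^*}$ cannot be relaxed to $\varepsilon\le\varepsilon_{\mathbf x^*}$.

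*Example* 4.1. Let $B=[0,\infty)$, $f(x)=x$, $g\equiv0$, $u(y,x)=y$, and $x^0=\varepsilon$. The constraint is $\varepsilon$-active at $x^0$, so all search directions are nonnegative and neither method moves. The limit $x^*=\varepsilon$ has $\varepsilon_{x^*}=\varepsilon$ and is not stationary.

### 4.2. Continuity of the majorizer.

The next example satisfies every printed hypothesis of [1, Theorems 4.1 and 4.2], including (d), and violates the stationarity conclusion of both.

*Example* 4.2. In $\mathbb R^2$, let

$$f(\mathbf y)=\|\mathbf y\|^2,\qquad g(\mathbf y)=\max\{0,-y_1-y_2\},\qquad B=\{\mathbf y:y_1\le4\}.$$

Assumption 1 holds, since $h(\mathbf y)\ge\|\mathbf y\|^2-\sqrt2\|\mathbf y\|\ge-1/2$. Define

$$\theta(s,t)=\frac{2s^2t^2}{s^4+t^4},\qquad \rho(\mathbf x)=\frac{\max\{0,x_1+x_2\}}{|x_1|+|x_2|},$$

both with value $0$ at the origin. The function $\theta$ is smooth in each variable separately, with $\theta(s,0)=0$ for all $s$ and $\theta(s,s)=1$ for $s\ne0$. Set

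$$u(\mathbf y,\mathbf x)=h(\mathbf y)+\|\mathbf y-\mathbf x\|^2+R(\mathbf y,\mathbf x),$$

$$R(\mathbf y,\mathbf x)=\rho(\mathbf x)\,g(\mathbf y)\,\big[\theta(y_1,x_1)+\theta(y_2,x_2)\big].$$

*Properties* (a)–(d) *hold.* For fixed $\mathbf x$, the function $R(\cdot,\mathbf x)$ is nonnegative and directionally differentiable. It vanishes near $\mathbf x$, because either $\rho(\mathbf x)=0$, or $x_1+x_2>0$ and $g=0$ near $\mathbf x$. This gives (a)–(c). For fixed $\mathbf y$, the function $R(\mathbf y,\cdot)$ is continuous away from the origin. It is also continuous at the origin, since $0\le\rho\le1$ and the bracket tends to zero as $\mathbf x\to\mathbf 0$. This gives (d).

*Both methods converge to the origin.* Take $\mathbf x^0=(1,1)^T$, $\varepsilon=r=1$, and $\mathcal C(\emptyset)=\{\pm\mathbf e_1,\pm\mathbf e_2\}$. If $\mathbf x\in(0,1]^2$, then $I^\varepsilon(\mathbf x)=\emptyset$ and $\rho(\mathbf x)=1$. Any $\mathbf y$ on a search segment shares a nonzero coordinate with $\mathbf x$, so $R(\mathbf y,\mathbf x)\ge g(\mathbf y)$. Therefore

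$$u(\mathbf y,\mathbf x)\ge\|\mathbf y\|^2+\|\mathbf y-\mathbf x\|^2,\qquad\text{with equality if }\mathbf y\ge\mathbf 0.$$

At $\mathbf y=\mathbf x\pm q\mathbf e_i$, the right-hand side equals $\|\mathbf x\|^2\pm2qx_i+2q^2$. Its unique minimizer over $[0,1]$ is $q=0$ along $\mathbf e_i$ and $q=x_i/2$ along $-\mathbf e_i$. In both cases $\mathbf y\ge\mathbf 0$, so these are also the unique line search solutions for $u$. The second lowers $u$ by $x_i^2/2$.

It follows that the GFD method halves a largest coordinate at each iteration. The RFD method halves $x_i$ when it draws $-\mathbf e_i$, and stays put when it draws $\mathbf e_i$. Almost surely, it draws each $-\mathbf e_i$ infinitely often. The iterates thus remain in $(0,1]^2$ and tend to $\mathbf 0$, almost surely for the RFD method.

*The origin is not stationary.* Although $\varepsilon=1<2=\varepsilon_{\mathbf 0}/2$, the direction $-\mathbf e_1$ is feasible at $\mathbf 0$ and $h'(\mathbf 0;-\mathbf e_1)=-1$.
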